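# Topological types of the proper Pareto solution sets of monotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We classify, up to semi-algebraic homeomorphism, the proper Pareto solution sets of continuous monotone vector variational inequalities with semi-algebraic data. A nonempty semi-algebraic set occurs if and only if it is connected or has no compact connected component. Affine operators suffice, together with linear and three-dimensional second-order cone constraints. In particular, every closed connected smooth manifold is homeomorphic to such a solution set. The cone constraints cannot be dropped, since a monotone affine problem on a polyhedral convex set never has a circle as its Pareto solution set. The number of criteria cannot be bounded either.

**KEYWORDS**

Vector variational inequality; monotone affine operator; proper Pareto solution; semi-algebraic set; topological classification

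## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi [1]. Their solution sets are usually studied by scalarization [2]. The points that solve a scalarized problem with strictly positive weights are called proper Pareto solutions. When the constraint set is polyhedral convex, these are exactly the Pareto solutions [3].

Two general restrictions on the proper Pareto solution set are known.

The first comes from real algebraic geometry. Huong, Yao and Yen [4] proved that the set is semi-algebraic for polynomial operators on a polyhedral convex set, and they later treated polynomial constraints under a constraint qualification [5]. Hieu [6] used quantifier elimination to allow semi-algebraic constraint sets.

The second comes from monotonicity. If the set is disconnected, then all its components are unbounded. This is due to Yen and Yao [7] for affine problems on polyhedra and to Hieu [8] in general.

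Remark 3.2 of [4] sets these two restrictions side by side. Are there any others? Known examples show that the number of components can be large [9,10], and recent work gives connectedness results for convex polynomial optimization [11]. These results leave open what a single component can look like.

We show that, for problems with semi-algebraic data, there is no further topological restriction. Our results are as follows.

(a) A nonempty semi-algebraic set is semi-algebraically homeomorphic to the proper Pareto solution set of a continuous monotone VVI with semi-algebraic data if and only if it is connected or has no compact component.

(b) Each such set is realized by monotone affine operators on the product of a polyhedral convex set and finitely many truncated three-dimensional second-order cones. A connected set is realized on a compact constraint set.

(c) A circle is never realized by monotone affine operators on a polyhedral convex set.

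(d) A connected simplicial complex with $\nu$ vertices can be realized with $2\nu+1$ criteria, while certain trees with $\nu$ vertices need at least $(\nu-1)/3$.

On a compact constraint set, the solution multifunction of the scalarized problem is upper semicontinuous, and both its values and its inverse values are convex. It therefore maps every compact convex set of weights onto an acyclic set. By (b), it can nevertheless map the open simplex of weights onto a sphere or a projective plane.

The classification concerns *proper* Pareto solutions. We do not classify the possibly larger Pareto solution sets of problems with non-polyhedral constraints, or the solution sets that occur under linear constraints alone. Statement (a) is in the spirit of the universality theorems of Mnëv [12] for oriented matroids and of Datta [13] for Nash equilibria. Those theorems hold up to stable equivalence, whereas (a) holds up to homeomorphism.

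Section 2 collects definitions and auxiliary facts. Section 3 proves the classification. Section 4 deals with linear constraints and the number of criteria. Section 5 gives applications to saddle-point problems and a comparison with convex vector optimization.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$. The vectors of a standard basis are denoted by $e_v$, and $\operatorname{supp}x=\{v: x_v\neq0\}$.

### 2.1. Vector variational inequalities

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F_1,\dots,F_m:K\to\mathbb R^n$ be continuous. A point $x\in K$ is a *Pareto solution* of the problem (VVI) defined by these data if there is no $y\in K$ with
$$\big(\langle F_1(x),y-x\rangle,\dots,\langle F_m(x),y-x\rangle\big)\in-\mathbb R^m_+\setminus\{0\}.$$
The set of Pareto solutions is denoted by $\mathrm{Sol(VVI)}$. The problem is *monotone* if $\langle F_i(x)-F_i(y),x-y\rangle\ge0$ for all $i$ and all $x,y\in K$. We call it *affine* if every $F_i$ is affine; this does not require $K$ to be polyhedral.

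Let $\Sigma=\{\xi\in\mathbb R^m_+:\sum_i\xi_i=1\}$, and let $\mathrm{ri}\Sigma$ be its relative interior. For $\xi\in\Sigma$ put $F_\xi=\sum_i\xi_iF_i$ and
$$S(\xi)=\{x\in K:\langle F_\xi(x),y-x\rangle\ge0\ \ \forall y\in K\}.$$
The *proper Pareto solution set* is
$$\mathrm{Sol}^{pr}(\mathrm{VVI})=S(\mathrm{ri}\Sigma)=\bigcup_{\xi\in\mathrm{ri}\Sigma}S(\xi).$$

**Theorem 2.1** (See [2,3]). *One has $\mathrm{Sol}^{pr}(\mathrm{VVI})\subset\mathrm{Sol(VVI)}$. Equality holds if $K$ is polyhedral convex.*

### 2.2. Connectedness properties of monotone problems

A compact metric space is *acyclic* if it has the Čech cohomology of a point. By the Vietoris–Begle theorem [14, Section 6.9], a continuous surjection between compact metric spaces with acyclic fibres induces an isomorphism in Čech cohomology.

The next lemma is essentially known (compare [8]). We include a proof of the form we need.

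**Lemma 2.2.** *Let* (VVI) *be monotone.*

(i) *If $K$ is compact and $C\subset\Sigma$ is nonempty and convex, then $S(C)$ is nonempty and connected. If $C$ is also compact, then $S(C)$ is compact and acyclic.*

(ii) *If $A$ is a nonempty, compact, relatively open subset of $\mathrm{Sol}^{pr}(\mathrm{VVI})$, then $A=\mathrm{Sol}^{pr}(\mathrm{VVI})$. In this case the proper Pareto solution set does not change when $K$ is intersected with a closed box containing $A$ in its interior.*

**Proof.** (i) For compact $K$, each $S(\xi)$ is nonempty, compact and convex [15, Corollary 2.2.5 and Theorem 2.3.5]. The graph of $S$ is closed, so $S$ is upper semicontinuous. Hence $S(C)$ is connected.

If $C$ is compact, so is the graph of $S$ over $C$. Its projections onto $C$ and onto $S(C)$ have compact convex fibres, the latter because $F_\xi$ is linear in $\xi$. Apply the Vietoris–Begle theorem to both projections.

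(ii) Let $B$ be a box as in the statement, and let $X_B$ be the proper Pareto solution set for the constraint set $K\cap B$. By convexity of $K$, the sets $X_B$ and $\mathrm{Sol}^{pr}(\mathrm{VVI})$ agree in the interior of $B$. So $A$ is open and closed in $X_B$, and (i) gives $X_B=A$. Since $B$ can be arbitrarily large, $\mathrm{Sol}^{pr}(\mathrm{VVI})=A$. □

### 2.3. Semi-algebraic sets

We use the following facts from [16, Chapters 2 and 9].

- A set defined by a first-order formula with semi-algebraic data is semi-algebraic. It has finitely many connected components, and they are semi-algebraic.
- A compact semi-algebraic set has a semi-algebraic triangulation in which finitely many given semi-algebraic subsets are unions of open simplices.
- A one-dimensional semi-algebraic set is a finite disjoint union of points and *Nash arcs*, that is, semi-algebraic analytic submanifolds diffeomorphic to an open interval. A polynomial that does not vanish identically on a Nash arc has finitely many zeros on it.

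Let $V$ be a finite set and $\Delta$ the standard simplex in $\mathbb R^V$. For a nonempty family $\mathcal X$ of nonempty subsets of $V$, put
$$\Delta(\mathcal X)=\{x\in\Delta:\operatorname{supp}x\in\mathcal X\},\qquad V_0=\{v\in V:\{v\}\in\mathcal X\}.$$
The family need not be closed under taking subsets.

**Definition 2.3.** The family $\mathcal X$ is *anchored* if every member meets $V_0$ and the following graph is connected: its vertex set is $V_0$, and its edges are the two-element members of $\mathcal X$ contained in $V_0$.

For example, the simplices of a connected finite simplicial complex form an anchored family.

**Lemma 2.4.** *Let $X$ be a connected semi-algebraic set and $w\in X$. There exist an anchored family $\mathcal X$ and a semi-algebraic homeomorphism $X\to\Delta(\mathcal X)$ that sends $w$ to a vertex of $\Delta$.*

**Proof.** After applying $x\mapsto x/(1+\|x\|)$, we may assume that $X$ is bounded. Triangulate its closure so that $X$ and $\{w\}$ are unions of open simplices. Let $V$ be the set of simplices of this triangulation.

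The open simplices of the barycentric subdivision correspond to the chains in $V$. Each lies in the relative interior of the largest member of its chain. Let $\mathcal X$ consist of the chains whose largest member has its relative interior in $X$. Barycentric coordinates then give the required homeomorphism.

Every member of $\mathcal X$ meets $V_0$ in its largest element. Two elements of $V_0$ are adjacent exactly when one is a proper face of the other. A partition of $V_0$ into two nonempty parts with no edge between them would thus split $X$ into two disjoint nonempty relatively closed sets. So the graph is connected. □

## 3. Topological types of the solution sets

Consider the following assumptions.

(a1) The set $K$ is nonempty, closed, convex and semi-algebraic.

(a2) The maps $F_1,\dots,F_m$ are continuous, monotone and semi-algebraic.

Under these assumptions $\mathrm{Sol}^{pr}(\mathrm{VVI})$ is semi-algebraic, because its definition is a first-order formula. Our constructions use the compact convex set
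$$L=\{\lambda\in[0,1]^3:\lambda_2^2\le\lambda_1\lambda_3\}.$$

**Theorem 3.1.** *For a nonempty semi-algebraic set $X$, the following statements are equivalent.*

(i) *$X$ is semi-algebraically homeomorphic to the proper Pareto solution set of a problem satisfying* (a1) *and* (a2).

(ii) *$X$ is semi-algebraically homeomorphic to the proper Pareto solution set of a monotone affine problem on a set $K_0\times L^p$, where $K_0$ is polyhedral convex.*

(iii) *$X$ is connected, or no connected component of $X$ is compact.*

*In* (i) *and* (ii)*, the constraint set can be chosen compact if and only if $X$ is connected.*

The theorem rests on an exact realization result.

**Theorem 3.2.** *Let $\mathcal X$ be an anchored family of subsets of $V$.*

(i) *For some $p$, there is a monotone affine problem on $\Delta\times L^p$ with $|V|+|V_0|+1$ criteria such that*
$$\mathrm{Sol}^{pr}(\mathrm{VVI})=\Delta(\mathcal X)\times\{0\}.$$

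(ii) *For every $w\in V_0$, there is a monotone affine problem on a set $K_0\times L^p$, with $K_0$ polyhedral convex, whose proper Pareto solution set is semi-algebraically homeomorphic to $\Delta(\mathcal X)\setminus\{e_w\}$.*

We first show how to turn a parametric feasibility problem into a monotone VVI. The device is the familiar primal-dual form of a quadratic penalty.

**Lemma 3.3.** *Let $K_0\subset\mathbb R^n$ be nonempty, closed and convex. Let $\Lambda\subset\mathbb R^l$ be compact and convex with $0\in\Lambda$, and put*
$$\mathcal C=\{y\in\mathbb R^l:\langle\lambda,y\rangle\ge0\ \ \forall\lambda\in\Lambda\}.$$
*Given $A_1,\dots,A_m\in\mathbb R^{l\times n}$, put $A_\xi=\sum_i\xi_iA_i$. Then the operators*
$$F_i(x,\lambda)=(-A_i^T\lambda,\ A_ix+\lambda)$$
*are monotone on $K=K_0\times\Lambda$. If $\xi\in\Sigma$ satisfies*
$$\inf_{x\in K_0}\operatorname{dist}(A_\xi x,\mathcal C)=0,\tag{3.1}$$
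*then $S(\xi)=\{x\in K_0:A_\xi x\in\mathcal C\}\times\{0\}$.*

**Proof.** Each $F_i$ is linear and $\langle F_i(x,\lambda),(x,\lambda)\rangle=\|\lambda\|^2$, so it is monotone. Moreover,
$$\langle F_\xi(x,\lambda),(x',\lambda')-(x,\lambda)\rangle=\langle\lambda',A_\xi x\rangle-\langle\lambda,A_\xi x'\rangle+\langle\lambda,\lambda'-\lambda\rangle.\tag{3.2}$$
Let $(x,\lambda)\in S(\xi)$. Taking $\lambda'=0$ gives
$$\|\lambda\|^2\le-\langle\lambda,A_\xi x'\rangle\le\|\lambda\|\operatorname{dist}(A_\xi x',\mathcal C)\qquad\forall x'\in K_0.$$
By (3.1), $\lambda=0$. For $\lambda=0$, the expression (3.2) is nonnegative on $K$ exactly when $A_\xi x\in\mathcal C$. □

For $u>0$ and $s,t\in\mathbb R$ we have
$$\lambda_1u-2\lambda_2s+\lambda_3t\ge0\quad\forall\lambda\in L\qquad\Longleftrightarrow\qquad s_+^2\le ut.\tag{3.3}$$
For the forward implication, test with a small positive multiple of $(s_+^2,s_+u,u^2)$. The reverse implication follows from $\lambda_1u+\lambda_3t\ge2\sqrt{\lambda_1\lambda_3ut}$.

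Write $u(x)=\sum_{v\in V}x_v$. By a *condition* we mean a pair $(s,t)$ of real functions on $\Sigma\times\mathbb R^V$ that are affine in $\xi$ and linear in $x$. A point $x\in\mathbb R^V_+\setminus\{0\}$ *satisfies* the condition at $\xi$ if
$$s(\xi,x)_+^2\le u(x)\,t(\xi,x).\tag{3.4}$$
This property is invariant under positive scaling of $x$.

Given $p$ conditions, the triples $(u,-2s,t)$ form a vector $A_\xi x\in\mathbb R^{3p}$. Take $\Lambda=L^p$. By (3.3), a point $x\in\mathbb R^V_+\setminus\{0\}$ satisfies all the conditions at $\xi$ if and only if $A_\xi x\in\mathcal C$.

**Example 3.4.** Let $\Delta$ be a triangle and $\xi=(\xi_0,\xi_1,\xi_2)$. Put $h=\xi_1-\xi_2$ and $g=2\xi_1-\xi_2$. On $\Delta$, the conditions $(hx_2,0)$ and $(gx_1,hx_3)$ read
$$hx_2\le0,\qquad (gx_1)_+^2\le hx_3.$$
At every $\xi$ they are satisfied by $e_2$ or by $e_3$, so (3.1) holds.

If $x$ is interior to the triangle, they force $h=0$ and $g\le0$, which is impossible for $\xi\in\mathrm{ri}\Sigma$. The edge $[e_1,e_2]$ satisfies them when $g\le0$, and the edge $[e_2,e_3]$ when $h=0$. Each point of the remaining open edge satisfies them at $\xi=(1-3r,2r,r)$ for small $r>0$. So the proper Pareto solution set is a circle.

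The example shows the role of (3.4). When $s$ and $t$ are both proportional to a small weight $r$, it imposes nothing if $t>0$, but it forces $s\le0$ if $t=0$. This reflects the known fact that a linear image of a second-order cone need not be closed (see [17]). The general construction combines it with a variant of the majority rule that locates a weighted median in a tree [18].

**Proof of Theorem 3.2.** (i) Choose a spanning tree of the graph in Definition 2.3, with any root. Number $V_0=\{1,\dots,N\}$ so that $1$ is the root and each $a>1$ has a parent $q(a)<a$. Let $D_a$ consist of $a$ and its descendants. Put
$$\delta=\frac1{4N},\qquad\theta_a=\frac12+a\delta\in\Big(\frac12,\frac34\Big].$$

Write the weights as $\xi=(\xi_0,\eta,\zeta)\in\mathbb R\times\mathbb R^{V_0}\times\mathbb R^V$, and define the linear forms
$$r=\sum_{a\in V_0}\eta_a+\sum_{v\in V}\zeta_v,\qquad h_1=0,\qquad h_a=\sum_{b\in D_a}\eta_b-\theta_ar\quad(a>1).$$

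To each nonempty $\tau\subset V$ with $\tau\notin\mathcal X$ we attach some conditions. Put $n_\tau(x)=\sum_{v\notin\tau}x_v$. If $\tau\cap V_0=\emptyset$, we attach the single condition
$$\Big(r\sum_{v\in\tau}x_v,\ n_\tau\Big).\tag{C0}$$

Otherwise let $a=\max(\tau\cap V_0)$. Put $\tau'=\tau\setminus\{a,q(a)\}$ if $a>1$, and $\tau'=\tau\setminus\{1\}$ if $a=1$. The set $\tau'$ is nonempty, since the vertices and edges of the tree belong to $\mathcal X$. For $v\in\tau'$ define
$$g_{\tau,v}=\frac{h_a}{\delta}+\sum_{v'\in\tau'}\zeta_{v'}-\Big(|\tau'|-\frac12\Big)\zeta_v.$$
We attach to $\tau$ the condition
$$(0,\ n_\tau+h_ax_a).\tag{C1}$$
If $a=1$ or $q(a)\notin\tau$, we also attach
$$(g_{\tau,v}x_v,\ n_\tau),\qquad v\in\tau'.\tag{C2}$$
If $a>1$ and $q(a)\in\tau$, we attach, in place of (C2),
$$(h_ax_{q(a)},\ n_\tau),\tag{C3}$$
$$(g_{\tau,v}x_v,\ n_\tau+h_ax_a),\qquad v\in\tau'.\tag{C4}$$

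Call $x\in\mathbb R^V_+\setminus\{0\}$ *feasible at* $\xi$ if it satisfies all these conditions, for all $\tau$.

**Claim 1.** *If $x$ is feasible at some $\xi\in\mathrm{ri}\Sigma$, then $\operatorname{supp}x\in\mathcal X$.*

Suppose that $\tau=\operatorname{supp}x\notin\mathcal X$. Then $n_\tau(x)=0$. If $\tau\cap V_0=\emptyset$, condition (C0) fails because $r>0$.

Otherwise (C1) gives $h_a\ge0$. If (C2) is attached to $\tau$, it gives $g_{\tau,v}\le0$ for all $v\in\tau'$. If not, (C3) gives $h_a=0$, and then (C4) gives the same inequalities. But
$$\sum_{v\in\tau'}g_{\tau,v}=|\tau'|\,\frac{h_a}\delta+\frac12\sum_{v\in\tau'}\zeta_v>0.$$
This contradiction proves Claim 1.

**Claim 2.** *If $x\in\mathbb R^V_+$ and $\sigma=\operatorname{supp}x\in\mathcal X$, then $x$ is feasible at some $\xi\in\mathrm{ri}\Sigma$.*

Let $b=\max(\sigma\cap V_0)$ and $\rho=1/(8|V|)$. For a small $\varepsilon>0$, define $(\bar\eta,\bar\zeta)$ as follows.

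- Put $\bar\zeta_v=\rho$ for $v\in\sigma$, and $\bar\zeta_v=\varepsilon$ for $v\notin\sigma$.
- Put $\bar\eta_a=\varepsilon$ for $a\notin\{1,b\}$.
- If $b>1$, choose $\bar\eta_b$ so that $\sum_{a\in D_b}\bar\eta_a$ equals $\theta_b$ when $q(b)\in\sigma$, and $\theta_b+\varepsilon$ when $q(b)\notin\sigma$.
- Choose $\bar\eta_1$ so that all coordinates of $(\bar\eta,\bar\zeta)$ add up to $1$.

For small $\varepsilon$ all coordinates are positive, because $1/2<\theta_b\le3/4$ and $\rho|\sigma|\le1/8$. At $(\bar\eta,\bar\zeta)$ our linear forms then have the following properties.

(P1) If $b=1$ or $q(b)\in\sigma$, then $h_b=0$. Otherwise $h_b=\varepsilon$.

(P2) If $a>b$, then $h_a<-\delta$. Indeed, $D_a$ contains neither $1$ nor $b$, so $h_a\to-\theta_a$ as $\varepsilon\to0$. Consequently $g_{\tau,v}\le h_a/\delta+1<0$ whenever $\max(\tau\cap V_0)=a>b$.

(P3) If $\max(\tau\cap V_0)=b$, $\tau'\not\subset\sigma$ and $v\in\tau'\cap\sigma$, then $g_{\tau,v}<0$. Indeed, as $\varepsilon\to0$,
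$$g_{\tau,v}\to\rho|\tau'\cap\sigma|-\rho\Big(|\tau'|-\frac12\Big)\le-\frac\rho2.$$

Fix such an $\varepsilon$, and put $\xi=(1-r,r\bar\eta,r\bar\zeta)$ with $0<r<1$. This multiplies the values of all the forms $h_a$ and $g_{\tau,v}$ by $r$. We check that each condition holds at $(\xi,x)$ for all small $r$.

If $\sigma\not\subset\tau$, then $t\to n_\tau(x)>0$ and $s\to0$ as $r\to0$, so (3.4) holds eventually.

Now let $\sigma\subset\tau$. The inclusion is strict, since $\tau\notin\mathcal X$. We have $n_\tau(x)=0$ and $a=\max(\tau\cap V_0)\ge b$. There are three cases.

1. *$a>b$.* Then $x_a=0$, so $t=0$ in each condition. By (P2), $s\le0$.
2. *$a=b>1$ and $q(b)\in\tau\setminus\sigma$.* Condition (C1) holds by (P1), and in (C3) we have $s=t=0$. In (C4) we have $t=r\varepsilon x_b$ with $x_b>0$, while $s_+^2=O(r^2)$.
3. *$a=b$ and case 2 does not apply.* Then $\emptyset\ne\tau\setminus\sigma\subset\tau'$. By (P1), $t\ge0$ in each condition. By (P3), $s\le0$ in (C2) and (C4). If (C3) is present, then $q(b)\in\sigma$, and $s=0$ by (P1).

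There are finitely many conditions, so Claim 2 follows.

**Claim 3.** *Let $\xi\in\Sigma$ and $c=\max\{a\in V_0:h_a(\xi)\ge0\}$. Then $s(\xi,e_c)\le0\le t(\xi,e_c)$ for every condition.*

The index $c$ exists because $h_1=0$. Consider the conditions attached to $\tau$. If $c\notin\tau$, then $s=0$ and $t=1$. Let $c\in\tau$, so that $a=\max(\tau\cap V_0)\ge c$. If $a=c$, then $s=0$, and $t$ equals $0$ or $h_c\ge0$.

Suppose that $a>c$. Then $t=0$ and $h_a<0$, which settles (C1) and (C3). It remains to show that $g_{\tau,c}\le0$ when $c\in\tau'$, that is, when $c\ne q(a)$. We have
$$\sum_{b\in D_a}\eta_b\le(\theta_a-\delta)r.\tag{3.5}$$
Indeed, if $q(a)>c$, then $h_{q(a)}<0$, and (3.5) follows from $D_a\subset D_{q(a)}$ and $\theta_{q(a)}\le\theta_a-\delta$. If $q(a)<c<a$, then $c$ is neither an ancestor nor a descendant of $a$, so $D_a\cap D_c=\emptyset$. Since $c>1$ and $h_c\ge0$, the $\eta$-weight of $D_c$ is at least $r/2$. That of $D_a$ is therefore at most $r/2$, which again gives (3.5).

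By (3.5), $h_a/\delta\le-r$. Hence $g_{\tau,c}\le-r+\sum_v\zeta_v\le0$. This proves Claim 3.

Apply Lemma 3.3 with $K_0=\Delta$ and $\Lambda=L^p$, where $p$ is the number of conditions. Claim 3 gives (3.1) for every $\xi\in\Sigma$. Claims 1 and 2 then give $\mathrm{Sol}^{pr}(\mathrm{VVI})=\Delta(\mathcal X)\times\{0\}$.

(ii) Add to $V$ a new element $o$ that lies in no member of $\mathcal X$. Carry out the construction above with root $1=w$, but now take
$$K_0=\Big\{x\in\mathbb R^V_+:\sum_{v\ne1}x_v=1\Big\}.$$

Let us verify (3.1). If the index $c$ of Claim 3 exceeds $1$, then $e_c\in K_0$ is feasible. If $c=1$, consider $x_R=e_o+Re_1\in K_0$ for $R>0$. For every condition, Claim 3 and $o\notin V_0$ give
$$s(\xi,x_R)\le s(\xi,e_o),\qquad t(\xi,x_R)\ge t(\xi,e_o)\ge0,\qquad u(x_R)=1+R.$$
So (3.4) holds once $t$ is increased by $s(\xi,e_o)_+^2/(1+R)$. Thus $\operatorname{dist}(A_\xi x_R,\mathcal C)\to0$ as $R\to\infty$.

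Lemma 3.3 and Claims 1 and 2 now give
$$\mathrm{Sol}^{pr}(\mathrm{VVI})=\{x\in K_0:\operatorname{supp}x\in\mathcal X\}\times\{0\}.$$
The map $x\mapsto x/u(x)$ is a semi-algebraic homeomorphism from $K_0$ onto $\Delta\setminus\{e_1\}$, and it preserves supports. This proves (ii). □

**Proof of Theorem 3.1.** Clearly (ii) implies (i).

Assume (i). Since $X$ has finitely many components, each is relatively open. By Lemma 2.2(ii), a compact component is the whole set. This gives (iii). If $K$ is compact, then $X$ is connected by Lemma 2.2(i).

Assume (iii). If $X$ is connected, Lemma 2.4 and Theorem 3.2(i) give (ii) with a compact constraint set.

Suppose instead that none of the components $X_1,\dots,X_k$ is compact. We may assume that $X$ is bounded. Each $X_j$ is closed in $X$ but not compact, so there is a point $w_j\in\overline{X_j}\setminus X$. Put $d(x)=\min_j\|x-w_j\|$. Since $d>0$ on $X$, the map $\psi(x)=(d(x),d(x)x)$ is a semi-algebraic embedding of $X$ whose image misses $0$.

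The closure of every $\psi(X_j)$ contains $0$, so $\psi(X)\cup\{0\}$ is connected. Apply Lemma 2.4 to this set with $w=0$, and then apply Theorem 3.2(ii). □

## 4. Linear constraints and the number of criteria

The construction uses the curved set $L$ and an unbounded number of criteria. We show that it cannot be carried out with linear constraints only, or with a fixed number of criteria.

### 4.1. Linear constraints

The next theorem gives a restriction in the polyhedral setting of [4,7] which, by Example 3.4, does not follow from semi-algebraicity and monotonicity.

**Theorem 4.1.** *If $K$ is polyhedral convex and the operators $F_i(x)=M_ix+q_i$ are monotone on $K$, then $\mathrm{Sol(VVI)}=\mathrm{Sol}^{pr}(\mathrm{VVI})$ is not homeomorphic to a circle.*

**Proof.** Suppose that $X=\mathrm{Sol(VVI)}$ is homeomorphic to a circle. By Theorem 2.1 and Lemma 2.2(ii), we may assume that $K$ is a polytope. For each vertex $z_j$ of $K$ put
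$$\beta_j(\xi,x)=\langle F_\xi(x),z_j-x\rangle.$$
A point $x\in K$ lies in $S(\xi)$ exactly when all $\beta_j(\xi,x)$ are nonnegative. With $M_\xi=\sum_i\xi_iM_i$, we have
$$\beta_j(\xi,(1-\alpha)b+\alpha y)=(1-\alpha)\beta_j(\xi,b)+\alpha\beta_j(\xi,y)+\alpha(1-\alpha)\langle M_\xi(y-b),y-b\rangle.\tag{4.1}$$

For $k\ge m$, let $C_k=\{\xi\in\Sigma:\xi_i\ge1/k\ \ \forall i\}$ and $X_k=S(C_k)$. By Lemma 2.2(i), each $X_k$ is a point or a closed arc. These sets increase, and their union is $X$.

The closures of the complementary arcs $X\setminus X_k$ have a nonempty connected intersection. Each point of it is an endpoint of $X_k$ for all large $k$, so it consists of a single point $b$. For large $k$, therefore, $X_k$ is an arc with endpoints $b$ and $x^k\neq b$, and $x^k\to b$.

Choose $\xi^0\in\mathrm{ri}\Sigma$ with $b\in S(\xi^0)$, and $\xi^k\in C_k$ with $x^k\in S(\xi^k)$. For large $k$, the connected set $S([\xi^0,\xi^k])\subset X_k$ contains both endpoints of $X_k$. Hence
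$$S([\xi^0,\xi^k])=X_k.\tag{4.2}$$

Put $\varphi_j^k=\beta_j(\xi^k,\cdot)$. After passing to a subsequence, the set $J=\{j:\varphi_j^k(b)<0\}$ does not depend on $k$. Call $y\in X$ *dominant* if, along some further subsequence,
$$|\varphi_j^k(b)|=o(|\varphi_j^k(y)|)\qquad\text{for all }j\in J.$$

**Claim 1.** *If $y$ is dominant, then $[b,y]\subset X$ and $\langle M_i(y-b),y-b\rangle=0$ for all $i$.*

By (4.2), for large $k$ we have $y\in S(\omega^k)$, where $\omega^k=(1-t_k)\xi^k+t_k\xi^0$ and $t_k\in[0,1]$. Put $\mu_k=\min_i\omega_i^k>0$. Then $t_k=O(\mu_k)$.

Since $\beta_j(\xi^0,b)\ge0$ and $\beta_j(\omega^k,y)\ge0$, we have
$$\beta_j(\omega^k,b)\ge(1-t_k)\varphi_j^k(b),\qquad(1-t_k)|\varphi_j^k(y)|\le\beta_j(\omega^k,y)+t_k|\beta_j(\xi^0,y)|.$$
Along the subsequence in the definition of dominance, it follows for every $j$ that
$$\beta_j(\omega^k,b)\ge-o(1)\big(\beta_j(\omega^k,y)+\mu_k\big).$$

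Fix $\alpha\in(0,1)$ and put $z=(1-\alpha)b+\alpha y$. Insert the last estimate in (4.1), and take convex combinations over $j$. For every $z'\in K$ this gives
$$\langle F_{\omega^k}(z),z'-z\rangle\ge\alpha(1-\alpha)\langle M_{\omega^k}(y-b),y-b\rangle-o(\mu_k).\tag{4.3}$$
The numbers $\langle M_i(y-b),y-b\rangle$ are nonnegative by monotonicity. Taking $z'=z$ in (4.3) and dividing by $\mu_k$ shows that they all vanish.

If $z$ were not a Pareto solution, some $z'\in K$ would make the left side of (4.3) at most $-c\mu_k$, with $c>0$ independent of $k$. This is impossible, so $z\in X$. Claim 1 is proved.

**Claim 2.** *Let $\Gamma\subset X$ be a Nash arc, and let $\|\cdot\|_\Gamma$ denote the maximum norm on $\overline\Gamma$. If, along a subsequence, $|\varphi_j^k(b)|=o(\|\varphi_j^k\|_\Gamma)$ for all $j\in J$, then all but finitely many points of $\Gamma$ are dominant.*

The restrictions to $\overline\Gamma$ of the polynomials of degree at most two form a finite-dimensional space. Along a further subsequence, $\varphi_j^k/\|\varphi_j^k\|_\Gamma$ therefore converges, for each $j\in J$, to a polynomial function of norm one. These limits have finitely many zeros on $\Gamma$, and all other points of $\Gamma$ are dominant. This proves Claim 2.

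After passing to a subsequence, all $x^k$ lie on one Nash arc $\Gamma$ ending at $b$. For $j\in J$ we have $\varphi_j^k(b)<0\le\varphi_j^k(x^k)$. The unit ball of the finite-dimensional space above is equicontinuous, so
$$|\varphi_j^k(b)|\le\varphi_j^k(x^k)-\varphi_j^k(b)=o(\|\varphi_j^k\|_\Gamma).$$
By the two claims, $\Gamma$ contains dominant points $y$ arbitrarily close to $b$, and $[b,y]\subset X$ for each of them. If $y$ is close enough to $b$, this segment is the short arc of $X$ from $b$ to $y$. It then contains $x^k$ for all large $k$.

Let $[b,a]$ be the longest segment in $X$ that starts at $b$ and passes through $y$. By Claim 1 and (4.1), every $\varphi_j^k$ is affine on $[b,a]$. Hence, for $j\in J$,
$$\varphi_j^k(a)-\varphi_j^k(b)\ge\frac{\|a-b\|}{\|x^k-b\|}\,|\varphi_j^k(b)|.$$
It follows that $|\varphi_j^k(b)|=o(|\varphi_j^k(a)|)$.

Now take a Nash arc $\Gamma'\subset X\setminus[b,a]$ ending at $a$. Since $\|\varphi_j^k\|_{\Gamma'}\ge|\varphi_j^k(a)|$, the two claims give points $y'\in\Gamma'$ arbitrarily close to $a$ with $[b,y']\subset X$.

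Each such segment is one of the two arcs of $X$ from $b$ to $y'$. It is not the arc through $a$, by maximality of $[b,a]$. So it is the other arc. Letting $y'\to a$, we find that $X\setminus[b,a]\subset[b,a]$. Thus $X$ is a segment, a contradiction. □

**Remark 4.2.** We do not know whether a closed manifold of dimension at least two can be the Pareto solution set of a monotone affine problem on a polyhedral convex set.

### 4.2. The number of criteria

Let $T_k$ be the tree obtained from a star with $k$ edges by attaching two new edges to the outer end of each. It has $3k+1$ vertices.

**Theorem 4.3.** (i) *Every connected simplicial complex with $\nu$ vertices is semi-algebraically homeomorphic to the proper Pareto solution set of a monotone affine problem with $2\nu+1$ criteria on a set $\Delta\times L^p$.*

(ii) *If the proper Pareto solution set of a continuous monotone problem with $m$ criteria is homeomorphic to $T_k$, then $m\ge k$.*

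**Proof.** Assertion (i) is Theorem 3.2(i) with $V_0=V$.

For (ii), denote the solution set by $X$. By Lemma 2.2(ii), we may assume that $K$ is compact. Let $y_j\in X$ be an interior point of the $j$th edge of the star. Let $X_j$ be the component of $X\setminus\{y_j\}$ that contains the two edges attached to this edge. The sets $X_1,\dots,X_k$ are pairwise disjoint.

The arcs from $y_j$ to the two leaves of $X_j$ share an initial piece, and neither contains the other. So they are not both straight segments. Hence one of these leaves, say $x_j$, satisfies $[y_j,x_j]\not\subset X$.

Choose $\xi^j\in\mathrm{ri}\Sigma$ with $x_j\in S(\xi^j)$. Since $S(\xi^j)$ is convex, $y_j\notin S(\xi^j)$. So, for some $z_j\in K$, the linear form
$$\ell_j(\xi)=\langle F_\xi(y_j),z_j-y_j\rangle$$
is negative at $\xi^j$.

Put $H_j=\{\xi\in\mathrm{ri}\Sigma:\ell_j(\xi)<0\}$. The set $S(H_j)$ is connected, contains $x_j$ and misses $y_j$. It therefore lies in $X_j$. Since $S$ has nonempty values, the sets $H_j$ are pairwise disjoint.

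Each $\ell_j$ is negative at some vertex of $\Sigma$. Two of these forms cannot be negative at the same vertex, for the corresponding sets $H_j$ would then meet near it. Hence $k\le m$. □

## 5. Applications to saddle-point and vector optimization problems

### 5.1. Saddle-point problems with several payoffs

Let $P$ and $Q$ be compact convex sets, and let $f_1,\dots,f_m$ be real functions on $P\times Q$. Call $(x,y)$ a *proper saddle point* if it is a saddle point of $\sum_i\xi_if_i$ for some $\xi\in\mathrm{ri}\Sigma$, where $x$ minimizes and $y$ maximizes.

**Corollary 5.1.** *Every nonempty connected semi-algebraic set is semi-algebraically homeomorphic to the set of proper saddle points of finitely many bi-affine functions on $P\times Q$, where $P$ is a simplex and $Q$ is compact, convex and semi-algebraic.*

**Proof.** Take the matrices $A_i$ given by Lemma 2.4 and Theorem 3.2(i). Put
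$$P=\Delta,\qquad Q=\{(\lambda,\mu)\in L^p\times\mathbb R:\|\lambda\|^2\le\mu\le3p\},\qquad f_i=-\langle\lambda,A_ix\rangle-\mu.$$
The saddle points of $\sum_i\xi_if_i$ are the points $(x,\lambda,\mu)\in P\times Q$ with
$$\langle\lambda',A_\xi x\rangle-\langle\lambda,A_\xi x'\rangle+\mu'-\mu\ge0\qquad\forall(x',\lambda',\mu')\in P\times Q.$$
Take $(\lambda',\mu')=(0,0)$ and a point $x'$ that is feasible at $\xi$. This gives $\mu\le0$, so $(\lambda,\mu)=(0,0)$.

The remaining requirement is that $\langle\lambda',A_\xi x\rangle+\|\lambda'\|^2\ge0$ on $L^p$. By scaling $\lambda'$ towards $0$, this is equivalent to $A_\xi x\in\mathcal C$. The set of proper saddle points is therefore $\Delta(\mathcal X)\times\{(0,0)\}$. □

The associated operators $(-A_i^T\lambda,\,A_ix,\,1)$ have skew-symmetric linear parts. Closed smooth manifolds can be triangulated. So every closed connected smooth manifold is homeomorphic to the proper Pareto solution set of a skew-symmetric affine VVI on a compact convex semi-algebraic set.

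### 5.2. Convex vector optimization

Suppose that $F_i=\nabla f_i$, where the functions $f_i$ are convex and continuously differentiable. Then $\mathrm{Sol}^{pr}(\mathrm{VVI})$ is the proper stationary point set $\mathrm{Pr(VP)}$ of [4, Definition 4.4]. Classical results show that this case is much more rigid.

**Proposition 5.2.** *If $K$ and $\mathrm{Pr(VP)}$ are compact, then $\mathrm{Pr(VP)}$ is acyclic.*

**Proof.** Put $f=(f_1,\dots,f_m)$, and let $E$ be the set of minimal points of the closed convex set $Y=f(K)+\mathbb R^m_+$. The set $f(\mathrm{Pr(VP)})$ consists of the points of $Y$ that minimize a strictly positive linear form. It is dense in $E$ by the Arrow–Barankin–Blackwell theorem [19]. Being compact, it equals $E$.

A nonempty closed set of minimal points of a closed convex set is contractible, by Peleg's theorem [20]. The fibre of $f:\mathrm{Pr(VP)}\to E$ over $y$ is the compact convex set $\{x\in K:f(x)\le y\}$. The Vietoris–Begle theorem completes the proof. □

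On compact convex constraint sets, therefore, no closed manifold of positive dimension is the proper stationary point set of a convex vector optimization problem. By Corollary 5.1, every closed connected smooth manifold occurs, up to homeomorphism, once gradients of convex functions are replaced by skew-symmetric affine operators.

## References

[1] Giannessi F. Theorems of alternative, quadratic programs and complementarity problems. In: Cottle RW, Giannessi F, Lions J-L, editors. Variational inequalities and complementarity problems. New York: Wiley; 1980. p. 151–186.

[2] Lee GM, Kim DS, Lee BS, Yen ND. Vector variational inequalities as a tool for studying vector optimization problems. Nonlinear Anal. 1998;34:745–765.

[3] Lee GM, Yen ND. A result on vector variational inequalities with polyhedral constraint sets. J. Optim. Theory Appl. 2001;109:193–197.

[4] Huong NTT, Yao J-C, Yen ND. Connectedness structure of the solution sets of vector variational inequalities. Optimization. 2016. doi:10.1080/02331934.2016.1172073.

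[5] Huong NTT, Yao J-C, Yen ND. Polynomial vector variational inequalities under polynomial constraints and applications. SIAM J. Optim. 2016;26:1060–1071.

[6] Hieu VT. An application of the Tarski–Seidenberg theorem with quantifiers to vector variational inequalities. Minimax Theory Appl. 2020;5:19–31.

[7] Yen ND, Yao J-C. Monotone affine vector variational inequalities. Optimization. 2011;60:53–68.

[8] Hieu VT. Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078.

[9] Hoa TN, Phuong TD, Yen ND. Linear fractional vector optimization problems with many components in the solution sets. J. Ind. Manage. Optim. 2005;1:477–486.

[10] Hieu VT. Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198.

[11] Hieu VT. A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029.

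[12] Mnëv NE. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and geometry – Rohlin seminar. Lecture Notes in Math. 1346. Berlin: Springer; 1988. p. 527–543.

[13] Datta RS. Universality of Nash equilibria. Math. Oper. Res. 2003;28:424–432.

[14] Spanier EH. Algebraic topology. New York: McGraw-Hill; 1966.

[15] Facchinei F, Pang J-S. Finite-dimensional variational inequalities and complementarity problems. Vol. I. New York: Springer; 2003.

[16] Bochnak J, Coste M, Roy M-F. Real algebraic geometry. Berlin: Springer; 1998.

[17] Pataki G. On the closedness of the linear image of a closed convex cone. Math. Oper. Res. 2007;32:395–412.

[18] Goldman AJ. Optimal center location in simple networks. Transportation Sci. 1971;5:212–221.

[19] Arrow KJ, Barankin EW, Blackwell D. Admissible points of convex sets. In: Kuhn HW, Tucker AW, editors. Contributions to the theory of games. Vol. II. Princeton: Princeton University Press; 1953. p. 87–91.

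[20] Peleg B. Topological properties of the efficient point set. Proc. Amer. Math. Soc. 1972;35:531–536.
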